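# Two Derivatives Suffice for Learning Almost Every Mean-Field Control Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In mean-field control the dynamics depend on the distribution of the population, which is an infinite-dimensional variable. Existing regret bounds are stated through the complexity of a model class and leave open which nonparametric interactions can be learned. We answer this question for smoothness classes under Gaussian transition noise. For a worst-case reward, even an infinitely differentiable interaction can force regret $T^{1-o(1)}$ in $T$ episodes. For almost every reward, meaning after an arbitrarily small random perturbation, there is a sharp threshold at two derivatives in the distribution. Below it, the regret can still be $T^{1-o(1)}$. Above it, model-based optimism attains the regret exponent of a problem with no mean field. If the system is also smooth in the state and action, a Lipschitz first derivative in the distribution already gives bounded regret against the globally optimal policy, using polynomially many linear programs. We assume no concavity, monotonicity, contraction or regularization.

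## 1 Introduction

Mean-Field Control (MFC) models a large cooperative population by a representative agent and the distribution $\mu$ of all agents' states. This removes the number of agents from the problem, but the unknown dynamics become a function on a space of probability measures.

Pásztor, Bogunovic and Krause (2023) introduced the optimistic algorithm M³-UCRL for this setting. Their regret bound is proportional to $\sqrt{TI_T}$, where $I_T$ measures the accumulated uncertainty of a statistical model. They left three matters open: bounding $I_T$ when the inputs are distributions, obtaining calibrated models, and solving the planning problem. Behind these lies a basic question. *How regular must the interaction be for MFC to be learnable at a polynomial rate?*

We show that no finite number of derivatives suffices for all rewards, and that two derivatives are necessary and sufficient for almost all of them. The reason is that a learner only needs the dynamics near the flows of good policies. For almost every reward, the $\epsilon$-optimal flows lie within about $\sqrt\epsilon$ of each other. On such a set, an interaction with $\beta$ derivatives is a polynomial up to error $\epsilon^{\beta/2}$, which is at most $\epsilon$ exactly when $\beta\ge2$.

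**Related work.** Huang, Yardim and He (2024) bound the sample complexity of MFC by an eluder dimension and the size of the model class. Huang, He and Krause (2024) prove an exponential lower bound for tabular MFC. Global guarantees also exist for linear-quadratic models (Carmona et al., 2019), for concave objectives with population-independent dynamics (Geist et al., 2022), and by discretizing a finite-dimensional simplex (Gu et al., 2021). Carmona and Laurière (2026) give a recent account. We know of no earlier polynomial regret bound for a full class of finitely smooth interactions on a continuous state space. Estimating such functionals accurately can require superpolynomially many samples (Kovachki et al., 2024).

Cardaliaguet and Souganidis (2023) and Daudin and Delarue (2025) prove that certain nonconvex mean-field problems have a unique stable optimizer for an open dense set of initial conditions. These results concern known models and give no regret bounds. Our notion of genericity follows smoothed analysis (Spielman and Teng, 2004) and prevalence (Hunt et al., 1992). Lemma 1 below is a continuous relative of the isolation lemma (Mulmuley et al., 1987) and of generic quadratic growth in finite dimension (Bolte et al., 2011).

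Measuring difficulty by the size of near-optimal sets comes from Kleinberg et al. (2008) and Munos (2011). The role of second-order bounds in finite-dimensional branch and bound goes back to Du and Kearfott (1994); see also de Freitas et al. (2012).

**Main contributions.** For systems that are smooth in the state and action, we establish the following regret rates in the observation model of Pásztor et al. (2023).

| Derivatives in $\mu$ | Worst-case reward | Almost every reward |
|---|---|---|
| $\beta<2$ | $T^{1-o(1)}$ | $T^{1-o(1)}$ |
| $2\le\beta\le\infty$ | $T^{1-o(1)}$ | $O(1)$ |

The bounded-regret algorithm needs neither a calibrated model nor a planning oracle (Theorem 2). Each lower bound holds on a single fixed system, along a sequence of values of $T$ (Theorem 3). We also treat dynamics that are only Lipschitz in the state and action, with an arbitrary policy class. For $\beta>2$ we construct a calibrated model with which the mean field adds nothing to the regret exponent of M³-UCRL (Theorem 1).

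## 2 Problem Statement

Let $\mathcal S=[0,1]^p$, $\mathcal A=[0,1]^q$, $\mathcal X=\mathcal S\times\mathcal A$ and $D=p+q$. We write $x=(s,a)$. Each episode has steps $h=0,\dots,H-1$, with $H$ fixed.

**System dynamics.** An agent moves according to
$$y_h=f_h(s_h,a_h,\mu_h)+\omega_h,\qquad s_{h+1}=y_h \bmod 1,$$
where $f$ is unknown and the $\omega_h\sim\mathcal N(0,\sigma^2I_p)$ are independent, with $\sigma>0$ known. Let $\phi$ be the periodic density of $\omega_h \bmod 1$.

**Mean-field flow.** A policy $\pi$ is a sequence of Markov kernels $\pi_h(da|s)$, possibly deterministic, that all agents follow. Starting from a known density $\mu_0$, it generates
$$\rho_h(ds,da)=\mu_h(s)\,ds\,\pi_h(da|s),\qquad \mu_{h+1}=\int\phi\big(\cdot-f_h(x,\mu_h)\big)\,\rho_h(dx).\tag{1}$$
The flow is deterministic, so a policy that also reads $\mu_h$ acts like one of this form.

For $h\ge1$, $\mu_h$ lies in the convex set $\mathcal M=\{\phi*\nu:\nu\in\mathcal P(\mathcal S)\}$. Since $\mu_0$ is fixed, functions at step $0$ ignore their mean-field argument, and we fill it with a fixed element of $\mathcal M$.

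Fix an even integer $\alpha\ge14$ and put $m=\alpha D$. We equip $\mathcal M$ with the $C^m(\mathcal S)$ norm $\|\cdot\|$.

**Perturbed rewards.** Let $e_1,e_2,\dots$ list the functions $\cos(\pi k\cdot x)$ and $\sin(\pi k\cdot x)$, $k\in\mathbb Z^D$, by nondecreasing $|k|_\infty$. The dynamics and a base reward $r$ are fixed first. Then, for some $\eta\in(0,1]$, the reward is perturbed by
$$\xi_h=\eta\sum_{j\ge1}j^{-\alpha-2}U_{h,j}\,e_j,$$
where the $U_{h,j}$ are independent and uniform on $[-1,1]$. The perturbation is drawn once, does not depend on $\mu$, and has $C^m$ norm $O(\eta)$.

**Performance metric.** For a class $\Pi$ of admissible policies, define
$$J(\pi)=\sum_{h=0}^{H-1}\int\big(r_h(x,\mu_h)+\xi_h(x)\big)\rho_h(dx),\qquad J^*=\sup_{\pi\in\Pi}J(\pi),\qquad R_T=\sum_{t=1}^T\big(J^*-J(\pi_t)\big).$$
A policy in $\Pi$ is *$\epsilon$-optimal* if $J(\pi)\ge J^*-\epsilon$. As in Pásztor et al. (2023), the learner knows the reward. In episode $t$ it observes $z_{t,h}=(x_{t,h},\mu_{t,h})$ and $y_{t,h}$ for one representative agent.

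For $\beta\ge1$, call a map $\Psi$ on a bounded convex subset of a normed space *$\beta$-smooth with constant $L$* if the following holds. At each point $u$ there is a polynomial $Q_u$ of degree less than $\beta$, with multilinear coefficients of norm at most $L$, such that
$$\|\Psi(v)-Q_u(v-u)\|\le L\|v-u\|^\beta\quad\text{for all }v.$$
For example, a bounded map with a bounded Lipschitz derivative is 2-smooth. The constant $L$ and the smoothness orders below are known to the learner.

**Assumption 1.** The functions $f_h$ and $r_h$ are bounded by $L$ and $L$-Lipschitz on $\mathcal X\times\mathcal M$. Also $\mu_0\ge1/L$ and $\|\mu_0\|\le L$.

**Assumption 2($\tau,\beta$).** Each $f_h(\cdot,\mu)$ is $\tau$-smooth and each $f_h(x,\cdot)$ is $\beta$-smooth, with constant $L$.

**Assumption 3($\beta$).** The maps $\mu\mapsto f_h(\cdot,\mu)$ and $\mu\mapsto r_h(\cdot,\mu)$ are $\beta$-smooth from $\mathcal M$ to $C^m(\mathcal X)$, with constant $L$.

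**Remark 1.** Since $W_1(\mu,\mu')\le\sqrt p\,\|\mu-\mu'\|$, regularity in the Wasserstein metric implies regularity in our norm. Our norm also permits dependence on the local density. It covers the congestion dynamics $s+a(4-4\mu(s))\Delta h$ and the reward term $-\log\mu(s)$ in the swarm experiment of Pásztor et al. (2023), which are not $W_1$-Lipschitz.

Throughout, $C$ and $c$ denote positive constants that depend only on $p,q,H,\sigma,L,\alpha,\tau,\beta$.

## 3 The Algorithms

**Statistical model.** A *level* is a number $\epsilon\in\{1,\frac12,\frac14,\dots\}$ with $\epsilon\ge1/T$. At each level, partition $\mathcal X$ into $\lceil\epsilon^{-1/\tau}\rceil^D$ congruent cubes. Cover $\mathcal M$ by the balls of radius $2\epsilon^{1/\beta}$ around the points of a smallest $\epsilon^{1/\beta}$-net. A *region* $W$ consists of a step $h$, a level $\epsilon$, and a product of one such cube and one such ball.

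The feature vector $\varphi(x,\mu)$ of $W$ lists all products of two factors:

- a tensor Lagrange basis polynomial in $x$, for a regular grid of $\lceil\tau\rceil^D$ nodes in the cube;
- a monomial of degree less than $\beta$ in the real Fourier coefficients of $\mu$ with $|k|_\infty\le\log T$.

From its stored samples $(z_i,y_i)$, the region computes
$$V=I+\sum_i\varphi(z_i)\varphi(z_i)^\top,\qquad \hat f_W(z)=\sum_i y_i\,\varphi(z_i)^\top V^{-1}\varphi(z).$$
A point $z$ of the region is *known in $W$* if $\|\varphi(z)\|_{V^{-1}}\le\epsilon$. A sample from step $h$ is stored in $W$ exactly when it lies in the region and is not known there. This rule is adapted from Strehl and Littman (2007).

Let $b=C\log^CT$ be the number in Lemma 2. The confidence set $\mathcal F_{t-1}$ consists of all $\tilde f$ that satisfy Assumption 1 and
$$|\tilde f_h(z)-\hat f_W(z)|\le b\epsilon$$
for every region $W$ and every $z$ known in $W$ after $t-1$ episodes.

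**Algorithm 1 (M³-UCRL with local models).** In episode $t$, choose $(\pi_t,\tilde f_t)\in\Pi\times\mathcal F_{t-1}$ to maximize, up to $1/T$, the value of $\pi_t$ under $\tilde f_t$. Run $\pi_t$ and update the regions. If $\mathcal F_{t-1}$ is empty, run any policy.

**Learning by linear programming.** The second algorithm avoids the optimistic planning step. It uses only one number per episode, namely $J(\pi_t)$ plus conditionally centred $\varsigma$-sub-Gaussian noise. In the observation model above, $J(\pi_t)$ is determined by the observed flow, so $\varsigma=0$. If the reward is unknown and only one agent's total reward is revealed, we may take $\varsigma=C$.

Let $\Pi$ be the convex set of all Markov policies, with the affine coordinates
$$w_{h,j}(\pi)=j^{-\alpha}\iint e_j(s,a)\,\pi_h(da|s)\,ds.$$
Let $\Pi_T$ be the polytope of policies that are constant on the grid cubes of side $1/T$ in $\mathcal S$ and use actions in $\{0,\frac1T,\dots,1\}^q$. Put $\Pi_\infty=\Pi$.

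We use the following result of Awerbuch and Kleinberg (2008). A compact subset of $\mathbb R^d$ contains a basis of its span in which every point of the set has coefficients in $[-2,2]$. Such a *spanner* can be found with $\operatorname{poly}(d)$ linear optimizations over the set.

**Algorithm 2.** Keep a list of convex *cells*, starting with the single cell $\Pi_T$. In phase $k=0,1,\dots$, set
$$\epsilon_k=4^{-k},\qquad n=\lceil\epsilon_k^{-1/(\alpha-2)}\rceil,\qquad d=Hn,$$
and let $\bar w\in\mathbb R^d$ collect the coordinates with $j\le n$.

1. *Split.* For each cell, find the coordinates $w_{h,j}$, $j\le n$, whose range on the cell is longer than $2^{-k}j^{-2}$. In each of them, cut the cell at all multiples of $2^{-k}j^{-2}$ interior to that range. The nonempty closed pieces are the new cells.

2. *Fit.* In each cell $K$, choose any $\pi^0$ and a spanner $\{\bar w(\pi^i)-\bar w(\pi^0)\}_{i\ge1}$ of $\bar w(K)-\bar w(\pi^0)$, with $\pi^i\in K$. Let $c_i(\pi)\in[-2,2]$ be the coefficients of $\bar w(\pi)-\bar w(\pi^0)$. For each $i\ge0$, obtain an estimate $Y_i$ of $J\big(\pi^0+(\pi^i-\pi^0)/d\big)$. Define the affine function
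$$\hat J_K(\pi)=Y_0+d\sum_{i\ge1}c_i(\pi)(Y_i-Y_0).$$
The $l$-th estimate of the whole run averages $\max\{1,\lceil2\varsigma^2d^4\epsilon_k^{-2}\log(4l^2/\delta)\rceil\}$ episodes.

3. *Eliminate.* Let $\hat J^*=\max_K\max_{\pi\in K}\hat J_K(\pi)$. Replace each $K$ by $K\cap\{\hat J_K\ge\hat J^*-120BH^2\epsilon_k\}$, where $B$ is the constant in Lemma 5. Discard empty cells.

After the first phase with $\epsilon_k\le1/T$, play any remaining policy for the rest of the run.

## 4 Theoretical Analysis

All proofs are in the appendices. Fix $\delta\in(0,1)$.

**Regret of optimism.** The first result allows any policy class and any Lipschitz reward.

**Theorem 1.** *Let Assumptions 1 and 2($\tau,\beta$) hold with $\tau\ge1$ and $\beta>2$. With probability at least $1-\delta$ over $\xi$, for every $T\ge3$, Algorithm 1 satisfies*
$$\mathbb E[R_T\mid\xi]\le\exp\Big(C\log^{1+p/2}\frac{3\log T}{\eta\delta}\Big)\;T^{\frac{D+\tau}{D+2\tau}}.$$

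The first factor is $T^{o(1)}$ and is quasi-polynomial in $1/\eta$. The exponent is the usual one for $\tau$-smooth bandits on a $D$-dimensional cube (Liu et al., 2021), so the distribution contributes no dimension to it. For $\tau=1$, Assumption 2 asks for no regularity in $(s,a)$ beyond Assumption 1.

**Bounded regret at two derivatives.** More regularity in $(s,a)$ lets us reach $\beta=2$ and control the computation.

**Theorem 2.** *Let Assumptions 1 and 3(2) hold, and let $\Pi$ contain all Markov policies. Put $N=\exp\big(C(\eta\delta)^{-2/(\alpha-12)}\big)$. For each finite $T$, with probability at least $1-2\delta$, Algorithm 2 satisfies*
$$R_T\le N\big(1+\varsigma\,T^{1/2+3/\alpha}\big)$$
*and uses at most $NT^C$ arithmetic operations and linear programs, each of size at most $CT^C$. If $\varsigma=0$, the version with $T=\infty$ has finite total regret almost surely.*

The theorem also applies to planning with a known model. Completing all phases with $T=\lceil1/\epsilon\rceil$ gives a globally $C\epsilon$-optimal policy after $O(N\epsilon^{-1/(\alpha-2)})$ policy evaluations.

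**Lower bounds.** Neither the second derivative nor the perturbation can be dropped.

**Theorem 3.** *Let $p=q=1$ and $H=3$. Let $\Pi$ be nonempty and closed under replacing $\pi_0$ by any deterministic 1-Lipschitz map. There is $\eta_0>0$ such that the following hold for every learning algorithm.*

*(a) For $0<\eta\le\eta_0$, there is a system, chosen before $\xi$, that satisfies Assumptions 1–3 for every $\tau$ and every $\beta<2$, and on which*
$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}=1\quad\text{almost surely.}\tag{2}$$

*(b) For $\xi=0$, there is a system that satisfies Assumptions 1–3 for every $\tau$ and every $\beta$, and on which (2) holds.*

*The constant $L$ may depend on $\tau$ and $\beta$, but not on the algorithm. The stated regularity in $\mu$ also holds for $W_1$. The algorithm may be given $T$ as input.*

By part (b), no bound of order $T^{1-\kappa}$ with $\kappa>0$ holds for all Lipschitz rewards on these classes. Theorems 1 and 2 therefore cannot be obtained by estimating a complexity measure, such as $I_T$, that does not involve the reward. The same construction shows that the prefactors in those theorems cannot be polynomial in $1/\eta$ (Remark 2).

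## 5 Conclusion

For almost every reward, two derivatives in the population distribution mark the boundary between nearly linear regret and efficient learning. Above the boundary, near-optimal policies can be learned at a polynomial rate even though no such rate holds for all rewards.

The results have several limitations. The constants can grow very quickly with $H$ and $1/\sigma$, and we have not tested the algorithms numerically. We have not optimized the requirement $m\ge14D$, and we do not claim that the exponent in Theorem 1 is optimal. The case $\beta=2$ with little regularity in $(s,a)$ remains open, as does the threshold for degenerate noise.

## A Preliminaries

We use two standard facts about Fourier series.

**(F1)** For $l\le m$ we have $\|e_j\|_{C^l}\le Cj^{l/D}$. For $2D\le l\le m$, every $g\in C^l(\mathcal X)$ is a uniformly convergent sum $\sum_jg_je_j$ with $|g_j|\le Cj^{-l/D}\|g\|_{C^l}$. To see this, extend $g$ to a 2-periodic function of comparable $C^l$ norm and integrate by parts.

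**(F2)** The $k$-th Fourier coefficient of any $\mu\in\mathcal M$ has modulus at most $e^{-2\pi^2\sigma^2|k|^2}$. Hence the truncation $P_n$ to frequencies $|k|_\infty\le n$ satisfies $\|\mu-P_n\mu\|\le Ce^{-cn^2}$. A volume bound in the range of $P_n$ then gives, for $\varrho\le1$, a $\varrho$-net of $\mathcal M$ of log-cardinality at most $C\log^{1+p/2}(e/\varrho)$.

Since $\phi$ is smooth and positive, we also have $\|\mu_h\|+\|1/\mu_h\|\le C$ for every policy and step.

The next lemma controls near-optimal policies at all scales at once. It needs no regularity of $J$ or $\Pi$.

**Lemma 1 (Isolation).** *With probability at least $1-\delta$ over $\xi$, for all $\epsilon>0$, all $\epsilon$-optimal $\pi,\pi'$, and all $h,j$,*
$$\Big|\int e_j\,d(\rho_h^\pi-\rho_h^{\pi'})\Big|\le10\,j^{\alpha/2+2}\sqrt{\frac{H\epsilon}{\eta\delta}}.$$

*Proof.* Fix $(h,j)$ and condition on all other coefficients. The flow does not depend on the reward, so $J(\pi)=J_0(\pi)+uX(\pi)$. Here $X(\pi)=\int e_j\,d\rho_h^\pi\in[-1,1]$, and $u$ is uniform on an interval of length $2\eta j^{-\alpha-2}$.

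The function $\Gamma(u)=\sup_\pi\{J_0(\pi)+uX(\pi)\}$ is convex and 1-Lipschitz on $\mathbb R$. Thus $\Gamma''$ is a positive measure of mass at most 2. By the Hardy–Littlewood maximal inequality, outside a set of $u$ of Lebesgue measure at most $6/\kappa$, we have $\Gamma''([u-t,u+t])\le2\kappa t$ for all $t>0$. For such $u$,
$$\Gamma(u+t)+\Gamma(u-t)-2\Gamma(u)\le2\kappa t^2\qquad\text{for all }t>0.\tag{3}$$
Take $\kappa=6Hj^{\alpha+4}/(\eta\delta)$. Then (3) fails with probability at most $\delta/(2Hj^2)$. These probabilities sum over $(h,j)$ to less than $\delta$.

If $\pi$ and $\pi'$ are $\epsilon$-optimal, then
$$\Gamma(u+t)\ge\Gamma(u)-\epsilon+tX(\pi),\qquad\Gamma(u-t)\ge\Gamma(u)-\epsilon-tX(\pi').$$
Adding these and using (3) with $t=\sqrt{\epsilon/\kappa}$ gives $X(\pi)-X(\pi')\le4\sqrt{\kappa\epsilon}$. Exchange $\pi$ and $\pi'$ to finish. ∎

In Appendices B and C we fix $\xi$ in the event of Lemma 1.

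## B Regret Bound Proof for Algorithm 1

### B.1 Calibration

**Lemma 2.** *There is $b=C\log^CT\ge1$ such that each region of level $\epsilon$ stores at most $b\epsilon^{-2}$ samples, and, with probability at least $1-1/T$, $f\in\mathcal F_{t-1}$ for all $t\le T$.*

*Proof.* The features are bounded by $C$, and there are at most $C\log^CT$ of them. So $\log\det V\le C\log^CT$ throughout the run. Each stored sample multiplies $\det V$ by more than $1+\epsilon^2$. The number $n_W$ of stored samples therefore satisfies $n_W\epsilon^2\le C\log^CT$.

We next approximate $f_h$ on $W$ in three steps. Lagrange interpolation in $x$ expresses $f_h(x,\mu)$ through the node values $f_h(x_i,\mu)$, with error $C\epsilon$. Replacing each $f_h(x_i,\cdot)$ by its polynomial $Q_{\bar\mu}(\mu-\bar\mu)$ at the centre $\bar\mu$ of the ball costs another $C\epsilon$. Replacing $\mu-\bar\mu$ by $P_{\log T}(\mu-\bar\mu)$ costs $C/T\le C\epsilon$, by (F2). Hence each coordinate of $f_h$ equals $\theta^\top\varphi+\zeta$ on $W$, where $|\theta|\le C\log^CT$ and $|\zeta|\le C\epsilon$.

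For this coordinate, the ridge formula gives
$$|\hat f_W(z)-f_h(z)|\le C\epsilon+\|\varphi(z)\|_{V^{-1}}\Big(|\theta|+C\epsilon\sqrt{n_W}+\Big\|\sum_i\varphi(z_i)\omega_i\Big\|_{V^{-1}}\Big).$$
The decision to store a sample does not depend on its noise. Theorem 1 of Abbasi-Yadkori et al. (2011) therefore applies: with probability at least $1-\delta'$, at all times,
$$\Big\|\sum_i\varphi(z_i)\omega_i\Big\|_{V^{-1}}^2\le\sigma^2\big(\log\det V+2\log(1/\delta')\big).$$
By (F2), the logarithm of the number of regions is at most $C\log^CT$. After a union bound over regions and coordinates, the bracket is at most $C\log^CT$ with probability $1-1/T$. At known points $\|\varphi\|_{V^{-1}}\le\epsilon$, which proves the claim. ∎

### B.2 Model error and near-optimal flows

**Lemma 3.** *If $\tilde f$ satisfies Assumption 1 and has value function $\tilde J$, then*
$$|\tilde J(\pi)-J(\pi)|\le C\sum_h\int|\tilde f_h-f_h|(x,\mu_h)\,\rho_h(dx).$$

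*Proof.* Denote the $h$-th integral by $E_h$. Both systems use the same kernels, so $\|\tilde\rho_h-\rho_h\|_{TV}\le\|\tilde\mu_h-\mu_h\|$. The map $y\mapsto\phi(\cdot-y)$ is bounded and Lipschitz into $C^m$. By (1),
$$\|\tilde\mu_{h+1}-\mu_{h+1}\|\le C\|\tilde\mu_h-\mu_h\|+CE_h.$$
Iterate from $\tilde\mu_0=\mu_0$. The two integrated rewards at step $h$ differ by at most $C\|\tilde\mu_h-\mu_h\|$. ∎

**Lemma 4.** *Let $u\ge1/T$, and let $\epsilon$ be a level with $u\le Cb\epsilon$. For each $h$, the distributions $\mu_h^\pi$ of $u$-optimal policies are covered by at most*
$$N_1=\exp\Big(C\log^{1+p/2}\frac{3\log T}{\eta\delta}\Big)$$
*balls of level $\epsilon$.*

*Proof.* The real Fourier coefficients of $\mu_h$ with $|k|_\infty\le\log T$ have the form $\int e_j\,d\rho_h$ with $j\le C\log^DT$. By Lemma 1 and (F2), the set in question has diameter at most
$$C(\eta\delta)^{-1/2}\sqrt u\,\log^CT\le A\sqrt\epsilon,\qquad\text{where }A=C(\eta\delta)^{-1/2}\log^CT.$$
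If $A\sqrt\epsilon\le\epsilon^{1/\beta}$, one ball covers the set. Otherwise $\epsilon^{1/2-1/\beta}>1/A$. Since $\beta>2$, this gives $\log(1/\epsilon)\le C\log A$. In that case the whole net has at most $N_1$ points, by (F2). ∎

### B.3 Proof of Theorem 1

Write $\Delta_t=J^*-J(\pi_t)\le C$. We may assume that $T$ exceeds a constant. Put $u_0=T^{-\tau/(D+2\tau)}\ge T^{-1/2}$. Episodes with $\Delta_t\le u_0$ contribute at most $Tu_0$. Episodes with $f\notin\mathcal F_{t-1}$ contribute at most $C$ in expectation.

Fix a dyadic $u\in[u_0,C]$. Let $\mathcal E_u$ be the set of episodes with $f\in\mathcal F_{t-1}$ and $u/2<\Delta_t\le u$. Membership in $\mathcal E_u$ is determined before the episode is run. Let $\epsilon_u$ be the largest level not exceeding $cu/b$, for a small constant $c$.

For each $h$ and each level $\epsilon\ge\epsilon_u$, select the regions whose ball belongs to the cover of Lemma 4. There are at most $CN_1\epsilon^{-D/\tau}$ of them. Let $Z_{t,h,\epsilon}$ indicate that $z_{t,h}$ is stored in at least one selected region. By Lemma 2,
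$$\sum_tZ_{t,h,\epsilon}\le CN_1b\,\epsilon^{-2-D/\tau}.\tag{4}$$

For $t\in\mathcal E_u$, the point $z_{t,h}$ lies in a selected region at every level $\epsilon\ge\epsilon_u$. If $Z_{t,h,\epsilon}=0$, it is known there, so $\tilde f_t$ and $f$ differ at it by at most $2b\epsilon$. The smallest such level is either $\epsilon_u$ or has $Z_{t,h,\epsilon/2}=1$. If no such level exists, then $Z_{t,h,1}=1$ and the difference is at most $2L$. In all cases,
$$|\tilde f_{t,h}-f_h|(z_{t,h})\le Cb\Big(\epsilon_u+\sum_{\epsilon\ge\epsilon_u}\epsilon Z_{t,h,\epsilon}\Big).$$

Optimism and Lemma 3 now give
$$\Delta_t\le\frac1T+Cb\epsilon_u+Cb\sum_h\sum_{\epsilon\ge\epsilon_u}\epsilon\,\mathbb E[Z_{t,h,\epsilon}\mid\text{past}].$$
For small $c$, the first two terms total at most $u/4<\Delta_t/2$. Moving them to the left and using (4),
$$\mathbb E\sum_{t\in\mathcal E_u}\Delta_t\le CN_1b^2\epsilon_u^{-1-D/\tau}\le CN_1b^Cu^{-1-D/\tau}.$$
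Sum over dyadic $u\ge u_0$. Both $Tu_0$ and $u_0^{-1-D/\tau}$ equal $T^{(D+\tau)/(D+2\tau)}$, and $b^C$ is absorbed by enlarging the constant in $N_1$. ∎

## C Regret Bound Proof for Algorithm 2

### C.1 Local affine models

Identify $\pi$ with the measures $\lambda_h(ds,da)=ds\,\pi_h(da|s)$, and extend $w$ linearly to tuples of signed measures. The set $\Pi$ is weakly compact, and $w$ is continuous from it into $\ell_1$.

**Lemma 5.** *There is a constant $B\in[1,C]$ such that, at every $\pi^0\in\Pi$, some linear functional $DJ$ satisfies*
$$|DJ(\lambda)|\le B\|w(\lambda)\|_1,\qquad|J(\pi)-J(\pi^0)-DJ(\pi-\pi^0)|\le B\|w(\pi)-w(\pi^0)\|_1^2.$$

*Proof.* Define $\|\lambda\|_*=\sum_h\sup\{\int g\,d\lambda_h:\|g\|_{C^m}\le1\}$. By (F1), $\|\lambda\|_*\le C\|w(\lambda)\|_1$. So it suffices to show that $J$ is 2-smooth for $\|\cdot\|_*$.

On bounded sets, 2-smooth maps are Lipschitz. The chain and product rules then show that they are closed under composition and under bounded multilinear operations.

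Let $C^{m,m}$ be the space of functions of $(x,s')$ with continuous mixed derivatives up to order $m$ in each of the two variables. The map $g\mapsto\phi(s'-g(x))$ is 2-smooth from bounded subsets of $C^m(\mathcal X)$ into $C^{m,m}$. This follows from Taylor's formula for $\phi$ and the fact that $C^m$ is a Banach algebra. By Assumption 3(2), $\mu\mapsto\phi(s'-f_h(x,\mu))$ is therefore 2-smooth.

The trilinear map
$$(P,\mu,\lambda)\mapsto\int P(x,\cdot)\,\mu(s)\,\lambda_h(dx)$$
is bounded from $C^{m,m}\times C^m\times(\text{measures},\|\cdot\|_*)$ into $C^m$. Induction in (1) shows that each $\mu_h$ is a 2-smooth function of $\lambda$. The same then holds for
$$J=\sum_h\int\big(r_h(x,\mu_h)+\xi_h(x)\big)\mu_h(s)\,\lambda_h(dx),$$
because $\|\xi_h\|_{C^m}\le C$. ∎

The $l$-th estimate in Algorithm 2 has error above $\epsilon_k/d^2$ with probability at most $\delta/(2l^2)$. From now on we work on the event, of probability at least $1-\delta$, that this never happens.

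**Lemma 6.** *In phase $k$, $|\hat J_K-J|\le60BH^2\epsilon_k$ on every cell $K$.*

*Proof.* For any two policies, the coordinates with $j>n$ contribute at most $2Hn^{1-\alpha}\le2H\epsilon_k/n$ to their $\ell_1$ distance. After splitting, the other coordinates contribute at most $2H2^{-k}$ within a cell. So $w(K)$ has diameter at most $4H2^{-k}$.

Lemma 5, applied at step length $1/d$, gives
$$|d(Y_i-Y_0)-DJ(\pi^i-\pi^0)|\le(16BH^2+2)\,\epsilon_k/d.$$
Since $\sum_i|c_i|\le2d$, these errors contribute at most $(32BH^2+4)\epsilon_k$.

The residual $\pi-\pi^0-\sum_ic_i(\pi)(\pi^i-\pi^0)$ has $\bar w=0$. Its remaining coordinates have $\ell_1$ norm at most $(1+2d)\,2H\epsilon_k/n\le6H^2\epsilon_k$, so it contributes at most $6BH^2\epsilon_k$.

Finally, the Taylor remainder at $\pi$ is at most $16BH^2\epsilon_k$, and the error in $Y_0$ is at most $\epsilon_k$. The total is at most $(54BH^2+5)\epsilon_k$. ∎

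### C.2 Near-optimal policies

**Lemma 7.** *Let $R=(\eta\delta)^{-1/2}$. Any two $\epsilon$-optimal policies satisfy*
$$|w_{h,j}(\pi)-w_{h,j}(\pi')|\le CR\sqrt\epsilon\;j^{4-\alpha/2}.$$

*Proof.* Put $m'=(\alpha/2+4)D\le m$. By Lemma 1 and (F1),
$$\Big|\int g\,d(\rho_h-\rho_h')\Big|\le CR\sqrt\epsilon\,\|g\|_{C^{m'}}\sum_jj^{-2}.\tag{5}$$
Apply this to the $s'$-derivatives of $\phi(s'-f_h(x,\mu_h))$ in (1). Together with Assumption 1, this gives
$$\|\mu_{h+1}-\mu_{h+1}'\|\le CR\sqrt\epsilon+C\|\mu_h-\mu_h'\|.$$
Hence $\|\mu_h-\mu_h'\|\le CR\sqrt\epsilon$ for all $h$. Since $\lambda_h=\rho_h/\mu_h$,
$$\int e_j\,d(\lambda_h-\lambda_h')=\int\frac{e_j}{\mu_h}\,d(\rho_h-\rho_h')+\int e_j\Big(\frac1{\mu_h}-\frac1{\mu_h'}\Big)d\rho_h'.$$
By (5) and (F1), this is at most $CR\sqrt\epsilon\,j^{\alpha/2+4}$ in absolute value. Multiply by $j^{-\alpha}$. ∎

### C.3 Proof of Theorem 2

**Step 1: The cells are near-optimal.** Averaging a policy over the state cubes and rounding its actions moves each $\lambda_h$ by at most $C/T$ in $W_1$, and hence in $\|\cdot\|_*$. Thus $\max_{\Pi_T}J\ge J^*-C/T$.

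By Lemma 6, a maximizer over $\Pi_T$ is never eliminated. Every survivor of phase $k$ is within $240BH^2\epsilon_k$ of its value. Since $\epsilon_k\ge1/(4T)$ in every phase that is run, all policies in the cells of phase $k$ are $C\epsilon_k$-optimal. The cells are convex, so this includes every policy played in that phase.

**Step 2: The number of cells is bounded.** By Lemma 7, $w_{h,j}$ varies by at most $CR\,2^{-k}j^{4-\alpha/2}$ over the union of all cells of phase $k$. A cut requires this to exceed $2^{-k}j^{-2}$. So cuts only ever occur in coordinates with
$$j\le n_*=\lceil(CR)^{2/(\alpha-12)}\rceil,$$
and $n_*$ does not depend on $k$.

The cuts assign to each cell a closed, possibly unbounded, rectangle in these $Hn_*$ coordinates. The rectangles have nonempty, pairwise disjoint interiors. The grids are nested, so each rectangle is a union of closed boxes of the phase-$k$ grid.

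For each cell, choose a box of its rectangle that contains a point of the cell. Different cells receive different boxes. In each coordinate, the union of the cells meets at most $CR+2$ grid intervals. The number of cells is therefore at most $N_0=(CR+2)^{Hn_*}$. Any fixed power of $N_0$ is at most $N$, for a suitable constant in $N$.

**Step 3: Regret.** Put $\Lambda=\log(4T^2/\delta)$. Phase $k$ needs at most $N_0(d+1)$ estimates. Using $\min\{T,u+v\}\le u+\sqrt{vT}$, its regret is at most
$$C\epsilon_k\min\big\{T,\;N_0d+N_0\varsigma^2d^5\epsilon_k^{-2}\Lambda\big\}\le CN_0d\,\epsilon_k+C\varsigma\sqrt{N_0d^5\Lambda T}.$$
Since $d\le C\epsilon_k^{-1/(\alpha-2)}$, the first terms sum over all phases to at most $CN_0$. The second terms sum to at most
$$C\varsigma\sqrt{N_0\Lambda}\;T^{\frac12+\frac5{2(\alpha-2)}}\le\varsigma NT^{\frac12+\frac3\alpha},$$
because $\frac5{2(\alpha-2)}<\frac3\alpha$. The episodes after the last phase cost at most $C$ in total.

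For $\varsigma=0$ and $T=\infty$, only the first terms appear, and the algorithm does not depend on $\delta$. Letting $\delta\to0$ gives finite total regret almost surely.

**Step 4: Computation.** For finite $T$, a cell is $\Pi_T$ intersected with at most $2d$ coordinate bounds and one elimination constraint per phase. The polytope $\Pi_T$ has $O(T^D)$ variables. Splitting a cell takes $2d$ linear programs for the ranges and at most $N_0$ feasibility tests. Fitting and elimination take $\operatorname{poly}(d)$ linear programs per cell. There are $O(\log(2T))$ phases, which gives the stated bound. ∎

## D Lower Bound Proof

### D.1 The systems

Let $\mu_0\equiv1$, put $\bar a(s)=\frac14+\frac s2$, and set
$$f_0=a,\qquad f_1=F(\mu),\qquad f_2=0,\qquad r_1=0,\qquad r_2=\sin2\pi s.$$
Take $r_0=-(a-\bar a(s))^2$ in case (a), and $r_0=0$ in case (b).

Define $\gamma_i(\mu)=\int\sin(2\pi is)\mu(s)\,ds$ for $i\ge1$. Then
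$$\gamma_i(\mu_1)=\int\psi_i(a)\,d\rho_0,\qquad\text{where }\psi_i(a)=e^{-2\pi^2\sigma^2i^2}\sin2\pi ia.$$
For $k\ge4$, let $\gamma^{(k)}=(\gamma_1,\dots,\gamma_{k^2})$. Fix a smooth $\chi_k:\mathbb R^{k^2}\to[0,1]$ that equals 1 on the ball of radius $\frac14$ and is supported in the open ball of radius $\frac12$.

We choose integers $M_k\ge2$ in turn, each sufficiently large given the earlier ones. Constants $C_k,c_k$ may depend on $k$ and on $M_4,\dots,M_{k-1}$, but not on $M_k$. Put
$$\epsilon_k=M_k^{3-2k},\qquad\ell_k=\begin{cases}M_k^{-k}&\text{in case (a),}\\ M_k^{-2}&\text{in case (b).}\end{cases}$$
Draw independent uniform shifts $v_k\in\{0,\dots,M_k-1\}^{k^2}$, and define
$$F=\sum_{k\ge4}F_k,\qquad F_k(\mu)=\epsilon_k\sum_{z\in v_k+M_k\mathbb Z^{k^2}}\chi_k\big(\gamma^{(k)}(\mu)/\ell_k-z\big).$$
The bumps in $F_k$ have disjoint supports. For large $M_k$ we have $0\le F\le\frac18$, and $\sum_{l>k}\epsilon_l$ is as small a fraction of $\epsilon_k$ as we wish. Write $F_{<k}=\sum_{l<k}F_l$.

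Each $\gamma_i$ is linear and $W_1$-Lipschitz. So the $j$-th derivative of $F_k$ is bounded by $\epsilon_k\ell_k^{-j}$ times a constant depending on $k$ and $j$. Interpolating between consecutive Taylor remainders, $F_k$ is $\beta$-smooth with constant $C_k\epsilon_k\ell_k^{-\beta}$ for all $\beta\le k$.

In case (a), for fixed $\beta<2$, this constant is at most $C_k/M_k$ once $k\ge4/(2-\beta)$. In case (b), for any $\beta$, the same holds once $k\ge\beta+2$. Taking $M_k\ge2^kC_k$ makes these constants summable, and the finitely many earlier terms are smooth. This proves the stated regularity, uniformly in the shifts.

### D.2 Reaching a bump

**Lemma 8.** *Let $\pi^\circ:[0,1]\to[0,1]$ satisfy $\|\pi^\circ-\bar a\|_{C^1}\le\frac1{20}$, and put*
$$\pi^\theta=\pi^\circ+\sum_{i\le k^2}\theta_i\,\psi_i'\circ\pi^\circ.$$
*If $M_k$ is large, then for every $v_k$ there is $\theta$ with $|\theta|\le C_kM_k\ell_k$ such that $\pi^\theta$ is a 1-Lipschitz map into $[0,1]$ and, used at step $0$, gives $\gamma^{(k)}(\mu_1)/\ell_k\in v_k+M_k\mathbb Z^{k^2}$.*

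*Proof.* Write $\psi=(\psi_i)_{i\le k^2}$. The map $\theta\mapsto\gamma^{(k)}(\mu_1)=\int_0^1\psi(\pi^\theta(s))\,ds$ has second derivatives bounded by $C_k$. The slope of $\pi^\circ$ lies in $(0,1]$ and its range contains $[0.3,0.7]$. So the Jacobian at $0$ satisfies
$$\int_0^1(\psi'\psi'^\top)(\pi^\circ(s))\,ds\succeq\int_{0.3}^{0.7}(\psi'\psi'^\top)(a)\,da\succeq c_kI.$$
The last step holds because the functions $\cos2\pi ia$ are linearly independent on any interval.

By the quantitative inverse function theorem, every point at distance $t\le c_k$ from the image of $0$ has a preimage with $|\theta|\le C_kt$. The set $\ell_k(v_k+M_k\mathbb Z^{k^2})$ has a point within distance $kM_k\ell_k$, which tends to $0$ as $M_k$ grows. For such small $\theta$, the map $\pi^\theta$ is 1-Lipschitz with values in $[0,1]$. ∎

**Lemma 9.** *The $M_k$ can be chosen so that the following holds for all shifts, all $k$, and in case (a) every realization of $\xi$ with $\eta\le\eta_0$. Every $\pi\in\Pi$ with $F_k(\mu_1^\pi)=0$ satisfies $J^*-J(\pi)\ge c\epsilon_k$.*

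*Proof.* Keep the kernels $\pi_1,\pi_2$ of the given policy and vary only the kernel at step $0$. With any functional $\tilde F$ in place of $F$, the value is
$$J_{\tilde F}=\int(r_0+g)\,d\rho_0+G\big(\tilde F(\mu_1)\big),$$
where
$$g(s,a)=\xi_0(s,a)+\iint\phi(s'-a)\,\xi_1(s',a')\,\pi_1(da'|s')\,ds',$$
$$G(u)=\psi_1(u)+\iint\phi(s'-u)\,\xi_2(s',a')\,\pi_2(da'|s')\,ds'.$$
We have $\|g\|_{C^2}\le C\eta_0$ and $\|G\|_{C^2}\le C$. For small $\eta_0$, also $G'\ge c$ on $[0,\frac18]$.

*Case (a).* By weak compactness, $J_{F_{<k}}$ has a maximizer among all kernels at step $0$. Differentiating along segments shows that this kernel maximizes the linear functional $\int(r_0+\hat g)\,d\rho_0$, where
$$\hat g=g+G'(F_{<k})\sum_i\frac{\partial F_{<k}}{\partial\gamma_i}\,\psi_i$$
and the coefficients are evaluated at the maximizer. Since $\epsilon_l/\ell_l\le1/M_l$ for $l\ge4$, we can ensure $\|\hat g\|_{C^2}\le C\eta_0$.

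For small $\eta_0$, the integrand $r_0+\hat g$ is strictly concave in $a$. The maximizer is therefore the deterministic map $\pi^\circ$ that solves $2(a-\bar a(s))=\partial_a\hat g(s,a)$. Implicit differentiation gives $\|\pi^\circ-\bar a\|_{C^1}\le\frac1{20}$.

Take $\theta$ from Lemma 8, so that $F_k=\epsilon_k$ under $\pi^\theta$. The function $\theta\mapsto J_{F_{<k}}(\pi^\theta)$ has an interior maximum at $0$ and second derivatives bounded by $C_k$. Moving to $\theta$ thus costs at most $C_k(M_k\ell_k)^2=C_k\epsilon_k/M_k$. It follows that
$$J^*\ge J_F(\pi^\theta)\ge J_{F_{<k}}(\pi^\theta)+c\epsilon_k\ge J_{F_{<k}}(\pi)+c\epsilon_k-C_k\epsilon_k/M_k.$$
On the other hand, $F_k(\mu_1^\pi)=0$ gives $J_F(\pi)\le J_{F_{<k}}(\pi)+C\sum_{l>k}\epsilon_l$. The claim follows when the $M_k$ grow fast enough.

*Case (b).* Here $J=\psi_1(F(\mu_1))$. We construct maps $\pi^{(k)}$ with $\|\pi^{(k)}-\bar a\|_{C^1}<\frac1{20}$ such that $F_l(\mu_1)=\epsilon_l$ for all $l\le k$ throughout a $C^1$-neighbourhood of $\pi^{(k)}$.

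Start from $\pi^{(3)}=\bar a$, and obtain $\pi^{(k)}$ by applying Lemma 8 to $\pi^{(k-1)}$. The change has $C^1$ norm at most $C_k/M_k$. There are only finitely many values of $(v_4,\dots,v_{k-1})$, so one large $M_k$ preserves the earlier open conditions for all of them. The new condition holds on a neighbourhood because $\chi_k=1$ near $0$.

Thus $J^*\ge\psi_1(\sum_{l\le k}\epsilon_l)$, while $J(\pi)\le\psi_1(\sum_{l\ne k}\epsilon_l)$. The difference is at least $c\epsilon_k$. ∎

### D.3 Proof of Theorem 3

Let $T_k=\lfloor2^{-k}M_k^{k^2}\rfloor$. Condition on $\xi$, on all shifts other than $v_k$, and on the random seeds of the learner and the representative agent. Run the learner for $T_k$ episodes on the system with $F-F_k$ in place of $F$. The resulting distributions $\mu_{t,1}$ do not depend on $v_k$.

For any given $\mu$, at most one value of $v_k$ makes $F_k(\mu)\ne0$. So with probability at least $1-2^{-k}$, $F_k$ vanishes at all these distributions. On that event, induction on $t$ shows that the run on the true system is identical. Lemma 9 then gives
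$$R_{T_k}\ge c\,\epsilon_kT_k.\tag{6}$$

By the Borel–Cantelli lemma, (6) holds almost surely for all large $k$. Moreover,
$$\frac{\log(1/\epsilon_k)}{\log T_k}\le\frac{2k}{k^2-k-1}\longrightarrow0.$$
Together with $R_T\le CT$, this proves (2) almost surely for random shifts. By Fubini's theorem, some fixed sequence of shifts has the same property almost surely over the remaining randomness, including $\xi$. ∎

**Remark 2.** In case (b), a perturbation changes every value by at most $C\eta$. So if $\eta$ is a small enough multiple of $\epsilon_k$, then (6) still holds with probability at least $1-2^{-k}$. Since $T_k\ge\eta^{-ck}$ for large $k$, no bound of the form $\operatorname{poly}(1/\eta)\,T^{1-\kappa}$ with $\kappa>0$ is possible, even for infinitely differentiable interactions.
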